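# Frequentist guarantees for arbitrary likelihood-free methods by splicing simulations into the data

Claude

*Autonomous unpublished manuscript*

**Summary.** Likelihood-free methods are easy to calibrate on average over a prior. Existing guarantees at the true parameter value rest on a pivot, on a limit theorem for the summary statistic, or on calibration throughout the parameter space. We show that, in smooth identifiable models with independent observations, every guarantee of the first kind can be converted into one of the second kind. A fraction $\rho$ of the observations is replaced by simulated ones, in such a way that the resulting sample is close in total variation to a draw from the prior predictive distribution of a known data-dependent prior. Approximate Bayesian computing then yields a confidence distribution for each coordinate of the parameter, with coverage error $O(n^{-1/2})$ uniformly over all summary statistics, tolerance levels, regression adjustments and Monte Carlo sizes. Intervals widen only by the factor $1/(1-\rho)$, and forty evaluations of the summary suffice for a 95% interval in any dimension. We prove that the rate is optimal among splicing schemes. We also prove that a method which summarizes the unaltered data needs a number of evaluations exponential in the dimension to improve on a pilot estimate with the same guarantee.

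*Some key words:* Approximate Bayesian computing; Confidence distribution; Data-dependent prior; Nuisance parameter; Simulation-based inference.

## 1. Introduction

### 1.1. Background to approximate confidence distribution computing

Let $x_1,\ldots,x_n$ be independent observations from $P_{\theta_0}$, where $\theta_0\in\mathcal P\subset\mathbb R^p$. We can simulate from each $P_\theta$ but cannot evaluate its density. Given a summary statistic $S$, a bounded positive density $K$, a tolerance $\varepsilon$ and a map $\hat\theta$ from data sets to $\mathbb R^p$, approximate Bayesian computing takes the following form.

**Algorithm 1** (Accept-reject computing with prior $\pi$ and data $x$).

1. Put $s=S(x)+\varepsilon\zeta$, where $\zeta\sim K$.
2. Simulate $\theta_i\sim\pi$ and $x^{(i)}\sim P_{\theta_i}^n$, and accept the pair with probability $K[\{s-S(x^{(i)})\}/\varepsilon]/\sup K$. Repeat until $N$ pairs are accepted.
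3. For each accepted pair, return $\theta_i+\hat\theta(x)-\hat\theta(x^{(i)})$.

The noise in step 1 is that of Fearnhead & Prangle (2012). Step 3 is a regression adjustment (Beaumont et al., 2002). We take $\hat\theta$ to be fixed, or fitted from $s$ and separate simulations; $\hat\theta=0$ gives no adjustment. The value $\varepsilon=\infty$ means that every pair is accepted.

Thornton et al. (2017, 2023) proposed replacing $\pi$ by a data-dependent initial estimate $r_n$ and judging the output as a confidence distribution. Their aim was fast and valid inference from summaries that are not sufficient. They established validity for certain pivots. They also established it in large samples when $S$ is asymptotically normal, $\varepsilon$ vanishes quickly enough and $r_n$ is much more dispersed than the output. Some restriction on $S$ is needed.

*Example 1.* Let $P_\theta=N(\theta,1)$. Cut the line at the multiples of $20n^{-1/2}$, and let $S$ be the midpoint of the cell containing the sample mean. With a flat prior, no adjustment and $\varepsilon\to0$, the output has the law of $S+n^{-1/2}(U+Z)$, where $U$ is uniform on $(-10,10)$ and $Z$ is an independent standard normal variable. Since $\mathrm{pr}(U+Z\ge10)\le E(Z_+)/20<0.02$, the central 95% interval lies strictly inside the cell. Its coverage at $\theta_0=0$ is zero for every $n$.

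The interval in Example 1 is correct on average over $\theta$. A summary learned by a neural network may likewise behave badly near particular parameter values, and its user cannot be expected to verify a limit theorem for it. We therefore seek a guarantee that assumes nothing about the summary.

### 1.2. Spliced approximate computing

Fix $\rho\in(0,1/2]$ and an integer $m\ge2$ with $4m\le\rho n$. Let $z_1$ and $z_2$ be the minibatches $x_1,\ldots,x_m$ and $x_{m+1},\ldots,x_{2m}$.

From $z_1$ and simulations we compute a record $F$, which specifies a centre $c\in\mathbb R^p$ and a distribution $G$ on $\mathbb R^p$. From $F$, $z_2$ and further simulations we compute a pilot estimate $\tilde\theta$. The intention is that $\theta_0-\tilde\theta$ should have approximately the law $G$. The law $r_n$ of $\tilde\theta+e$, with $e\sim G$, is then an initial confidence distribution, possibly a very inefficient one. Section 3.1 gives a general construction.

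**Algorithm 2** (Spliced approximate computing).

1. Put $\xi=c+(1-\rho)(c-\tilde\theta)/\rho$.
2. Form $x^*=(x_1^*,\ldots,x_n^*)$ as follows. Independently for each $i$, with probability $\rho$ simulate $x_i^*$ from $P_\xi$. Otherwise take the next unused observation among $x_{2m+1},\ldots,x_n$, simulating from $P_\xi$ if none is left.
3. Apply any method to $x^*$, using as prior the law $\pi_n$ of $c+(1-\rho)e$, where $e\sim G$.
4. Transform the output by $L(\theta)=\tilde\theta+(\theta-c)/(1-\rho)$.

A *method* is any measurable randomized rule that sees $F$ and the data set handed to it, and may call the simulator. It is not shown $z_2$, $\tilde\theta$, $\xi$, or which entries of $x^*$ were simulated. Algorithm 1 is one example, and a neural posterior estimator is another.

The spliced sample behaves like a sample from the model at
$$
\theta^*=(1-\rho)\theta_0+\rho\xi=c+(1-\rho)(\theta_0-\tilde\theta). \tag{1}
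$$
Although $\theta_0$ is fixed, $\theta^*$ is random under repeated sampling, and its law is approximately $\pi_n$. The prior assumption in step 3 is thus approximately true. Since $L(\theta^*)=\theta_0$, a correct statement about $\theta^*$ becomes a correct statement about $\theta_0$. Also $L$ carries $\pi_n$ to $r_n$, so Algorithm 2 updates the initial distribution estimate in the way Thornton et al. (2017) envisaged.

### 1.3. Related work

The large-sample coverage results of Li & Fearnhead (2018), Frazier et al. (2018) and Thornton et al. (2017) assume a central limit theorem for the summary. Calibration on average over a prior needs no such assumption (Cook et al., 2006; Fearnhead & Prangle, 2012; Patel et al., 2024). It does not imply coverage at a fixed parameter, as Alokda et al. (2026) stress in a cosmological application.

Another approach inverts simulated tests. The repro samples method of Xie & Wang (2022) is valid in finite samples and calibrates each candidate parameter value. Dalmasso et al. (2024) and Cabezas et al. (2024) learn critical values across the parameter space, and attain pointwise coverage as the simulation budget grows. Tang & Allen (2026) give finite-budget bounds, which are small when the law of the statistic varies slowly in a suitable representation. With nuisance parameters, Zhao (2026) determines the dimension-dependent cost of certifying a critical value under a declared modulus of continuity. These methods do not need independent observations or large $n$. We use both, and in return need no condition on the statistic, no maximization over nuisance parameters and only a fixed number of calibration data sets.

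Several of our ideas have precedents.

- Adding a random shift and later removing it is subtractive dithering (Roberts, 1962). It also underlies the self-correction of programs that are right on average (Blum et al., 1993).
- Averaging over local shifts is the classical route to almost-everywhere regularity of estimators (van der Vaart, 1998, Ch. 8).
- Muir et al. (2020) give cosmological data a hidden parameter shift in order to blind the analyst.
- Barber & Janson (2022) and Bhaduri et al. (2025) use total variation bounds to validate goodness-of-fit tests with arbitrary statistics. Their constructions require the likelihood.
- Our pilot is a Newton version of the method of simulated moments (McFadden, 1989).

To our knowledge, the use of splicing to realize a data-dependent prior, and Theorems 1–4, are new.

### 1.4. Notation

The set $\mathcal P$ is closed and convex, and $\Pi$ is the projection onto it. For $\theta\notin\mathcal P$ we put $P_\theta=P_{\Pi\theta}$. The sample space is standard Borel. We write $D$ for differentiation in $\theta$, $\|\cdot\|$ for Euclidean, Hilbert and operator norms, and $u_1,\ldots,u_p$ for the coordinate vectors. The letter $Z$ denotes an independent $N(0,I_p)$ vector.

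Total variation distance is $d_{\rm TV}$, and $d_{\rm H}$ is the $L^2$ distance between square roots of densities. Neither increases under a Markov kernel, and
$$
d_{\rm TV}(P^n,Q^n)\le n^{1/2}d_{\rm H}(P,Q),\qquad d_{\rm TV}\{N(a,I_p),N(0,I_p)\}\le(2\pi)^{-1/2}\|a\|.
$$
Probabilities are taken at fixed $\theta_0$, over the data and all simulations.

## 2. Frequentist guarantees for Algorithm 2

Consider first an ideal case. Suppose that $P_\theta$ is affine in $\theta$, as it is for unknown mixing proportions, and that $\theta_0-\tilde\theta$ has exactly the law $G$. Suppose also that $\xi\in\mathcal P$ and the observations do not run out. Then $(1-\rho)P_{\theta_0}+\rho P_\xi=P_{\theta^*}$, so $(\theta^*,x^*)$ is an exact draw from the prior and the model.

To measure departures from this case, let $\theta'\mid F\sim\pi_n$ and $x'\mid(F,\theta')\sim P_{\theta'}^n$, and define
$$
\Delta(\theta_0)=d_{\rm TV}\{\mathrm{law}(F,\theta^*,x^*),\ \mathrm{law}(F,\theta',x')\}. \tag{2}
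$$
The matching condition of Thornton et al. (2017) compares sampling and simulation laws for one chosen function of the parameter and the summary. The quantity $\Delta$ compares them for the parameter and the whole data set, and so controls all methods at once.

**Lemma 1.** *Let a method return a set $\mathcal C(x)\subset\mathbb R^p$, and put $\Gamma=L\{\mathcal C(x^*)\}$. The laws of $(1-\rho)(\Gamma-\theta_0)$ and $\mathcal C(x')-\theta'$ are within $\Delta(\theta_0)$ in total variation. The same holds if the output is a point or a list of points. In particular,*
$$
\big|\mathrm{pr}(\theta_0\in\Gamma)-\mathrm{pr}\{\theta'\in\mathcal C(x')\}\big|\le\Delta(\theta_0),
$$
*and the supremum of the left side over all methods equals $\Delta(\theta_0)$.*

Thus both the coverage and the size of $\Gamma$ at the fixed value $\theta_0$ are those that the method has on average over its prior, apart from the error $\Delta$ and the scale factor $1/(1-\rho)$.

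To bound $\Delta$ we need the model to be smooth. Smoothness may be checked on the latent variables of the simulator, whose density is often simple.

**Condition 1.** An observation $X$ is obtained from a latent variable $Y$ by a Markov kernel not depending on $\theta$. The variable $Y$ has a positive density $f_\theta$ that is twice continuously differentiable in $\theta$. For some $\kappa\ge1$, all $\theta\in\mathcal P$ and all unit vectors $v$,
$$
E_\theta\big[\{v^{T}D\log f_\theta(Y)\}^4\big]\le\kappa^2,\qquad E_\theta\big[\{v^{T}D^2\log f_\theta(Y)\,v\}^2\big]\le\kappa^2 .
$$

The case $Y=X$ is allowed. None of our algorithms evaluates $f_\theta$ or observes $Y$.

**Lemma 2.** *Under Condition 1, for all $\theta,\xi\in\mathcal P$,*
$$
d_{\rm H}\{(1-\rho)P_\theta+\rho P_\xi,\ P_{(1-\rho)\theta+\rho\xi}\}\le\tfrac12\kappa\rho^{1/2}\|\xi-\theta\|^2 .
$$

The quality of the initial estimate enters through
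$$
\gamma=E\,d_{\rm TV}\{\mathrm{law}(\theta_0-\tilde\theta\mid F),\,G\},\qquad 
\delta^2=E\|c-\theta_0\|^2+E\|\tilde\theta-\theta_0\|^2 .
$$
The following bound holds in finite samples. All proofs are in the appendix.

**Theorem 1.** *Assume Condition 1, and let $\mathcal P$ contain the ball of radius $b$ about $\theta_0$. Then*
$$
\Delta(\theta_0)\le\gamma+\kappa\rho^{-3/2}n^{1/2}\delta^2+\frac{2\delta^2}{\rho^2b^2}+e^{-\rho n/8}.
$$

Applied to Algorithm 1, a bound on $\Delta$ gives the defining property of a confidence distribution.

**Corollary 1.** *Use Algorithm 1 in step 3 of Algorithm 2, with any $S$, $K$, $\varepsilon\in(0,\infty]$, $\hat\theta$ and $N$. Let $\vartheta_1,\ldots,\vartheta_N$ be the output of step 4, and fix $v\in\mathbb R^p$. With ties broken at random, the rank of $v^T\theta_0$ among $v^T\theta_0,v^T\vartheta_1,\ldots,v^T\vartheta_N$ is within $\Delta(\theta_0)$ in total variation of the uniform law on $\{1,\ldots,N+1\}$.*

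For $j<k$, the closed interval between the $j$th and $k$th smallest $v^T\vartheta_i$ therefore has coverage at least $(k-j)/(N+1)-\Delta$. The open interval has coverage at most $(k-j)/(N+1)+\Delta$. The other $p-1$ directions are nuisance parameters, and they cause no conservatism. A nonlinear target is treated by making it a coordinate.

Any sufficiently accurate estimator can serve as the pilot, even if nothing else is known about its distribution.

**Corollary 2.** *Let $\check\theta$ be an estimator based on a minibatch, with $E\|\check\theta-\theta_0\|^2\le\delta_0^2$, and suppose $w=\kappa pn^{1/2}\delta_0^2\in(0,1]$. Put $\tau=\delta_0w^{-1/3}$, and take $c=\check\theta(z_1)$, $\tilde\theta=\check\theta(z_2)+\tau Z$ and $G=N(0,\tau^2I_p)$. Under the assumptions of Theorem 1,*
$$
\Delta(\theta_0)\le\{1+3\rho^{-3/2}+6(\rho b)^{-2}\}\,w^{1/3}+e^{-\rho n/8}.
$$

The dimension and the model may change with $n$ in this bound.

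*Remark 1.* Corollary 2 also covers weakly dependent data. Consider a hidden Markov series of length $n_0$, with $\mathcal P$ bounded and $\check\theta\in\mathcal P$. Suppose that the latent transition density satisfies Condition 1 uniformly in the current state, and Doeblin's condition at $\theta_0$. Cut the series into $n$ blocks of length $\lceil\log^3n_0\rceil$, each preceded by a discarded gap of length $\lceil\log^2n_0\rceil$. Let $P_\theta$ be the law of a block simulated after such a gap from a fixed state.

By Doeblin coupling, the blocks are within $n\exp(-a\log^2n_0)$ in total variation of an independent sample from $P_{\theta_0}$, for some $a>0$. Burkholder's and Minkowski's inequalities give $\kappa=O(\log^3n_0)$. Hence, for fixed $\rho$ and $b$, splicing whole blocks gives $\Delta\to0$ whenever $\delta_0=O(n_0^{-\nu})$ with $\nu>1/4$.

## 3. Coverage of Algorithm 2 in large samples

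### 3.1. A minibatch scheme attaining the rate $n^{-1/2}$

We now construct the initial estimate from the simulator alone.

**Condition 2.** The parameter space is $\mathcal P=[0,1]^p$. There is a known measurable map $g$ into the unit ball of a separable Hilbert space such that $\eta(\theta)=E_\theta g(X)$ satisfies $\|\eta(\theta)-\eta(\theta')\|\ge\lambda\|\theta-\theta'\|$ on $\mathcal P$, for some $\lambda>0$.

The map $g$ is used only for the pilot and has no connection with $S$. It can be chosen without reference to the model.

**Lemma 3.** *Assume Condition 1 on $[0,1]^p$. Suppose that $\theta\mapsto P_\theta$ is one-to-one and that the Fisher information of $X$ is everywhere nonsingular. If $\{A_1,A_2,\ldots\}$ is a countable algebra generating the Borel sets, then Condition 2 holds with $g=(2^{-j}1_{A_j})_{j\ge1}$.*

Write $\bar g(z)$ for the average of $g$ over a sample $z$. Write $\hat\eta(\theta)$ for its average over $m$ observations simulated from $P_\theta$, drawn afresh at every occurrence.

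**Algorithm 3** (Newton minibatch scheme).

1. Let $q_0$ be the centre of $\mathcal P$ and put $\ell=\lceil\log m\rceil$. For $k=0,1,\ldots$ while $2^{-k}>m^{-1/4}$, divide the box $\{\theta\in\mathcal P:\|\theta-q_k\|_\infty\le2^{-k}\}$ into $\ell^p$ congruent boxes by cutting each side into $\ell$ parts. Simulate $\lceil m^{2/3}\rceil$ observations at the centre of each, and let $q_{k+1}$ be the centre whose average of $g$ is nearest to $\bar g(z_1)$. Call the last such point $c_0$.
2. Let $\hat J$ have columns $m^{1/4}\{\hat\eta(c_0+m^{-1/4}u_j)-\hat\eta(c_0)\}$, and let $B$ be its Moore–Penrose inverse. Put $c=\Pi[c_0+B\{\bar g(z_1)-\hat\eta(c_0)\}]$ and $F=(c,B)$.
3. For a sample $z$ of size $m$, define
$$
t_1=c+B\{\bar g(z)-\hat\eta(c)\},\quad t_2=t_1+B\{\bar g(z)-\hat\eta(t_1)\},\quad T(z)=\Pi(t_2+m^{-1/2}Z).
$$
4. Put $\tilde\theta=T(z_2)$. Let $G$ be the law, given $F$, of $c-T(z)$ when $z\sim P_c^m$.

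The scheme requires neither $\kappa$ nor $\lambda$. It simulates $(2p+3)m+o(m)$ observations, and each draw from $G$ takes $3m$ more. Our main result is the following.

**Theorem 2.** *Assume Conditions 1 and 2, and run Algorithm 2 with the initial estimate of Algorithm 3. For each $b\in(0,1/2)$ there is a constant $C$, depending only on $p$, $\kappa$, $\lambda$ and $b$, such that*
$$
\sup_{\theta_0\in[b,1-b]^p}\Delta(\theta_0)\le C\rho^{-3/2}\,\frac{n^{1/2}}{m}.
$$
*In particular, for fixed $\rho$ and $m=\lfloor\rho n/4\rfloor$, the errors in Lemma 1 and Corollary 1 are $O(n^{-1/2})$, uniformly over these $\theta_0$ and over all methods.*

When $m$ is proportional to $n$, the spread of $r_n$ is of order $n^{-1/2}$. Remark 2 of Thornton et al. (2017) identifies this regime as computationally attractive but outside their guarantees. After splicing, it is the regime in which the guarantee is strongest.

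There need be no first-order loss of efficiency. Take $\rho=1/\log n$ and $m=\lfloor\rho n/4\rfloor$, so that $\Delta=O(n^{-1/2}\log^{5/2}n)$. By Lemma 1, any limit law of $n^{1/2}\{\hat\theta(x')-\theta'\}$ is also the limit law of $n^{1/2}[L\{\hat\theta(x^*)\}-\theta_0]$. An estimator that attains the information bound on average over $\pi_n$ therefore attains it at $\theta_0$ after splicing.

### 3.2. Optimality of the rate

A *general splicing scheme* reads $2m$ observations. With the help of any randomization it then chooses a prior, a set $I\subset\{1,\ldots,n\}$, and a parameter value for each position outside $I$. It forms $x^*$ by filling $I$ with distinct unread observations and simulating the other positions afresh. We require $\mathrm{pr}(|I|\ge n/4)\ge0.9$, so that a fixed share of the data is kept.

The shifted parameter $\theta^*$ may be any function of $\theta_0$, the observations read and the randomization. Define $\Delta$ by (2). Algorithm 2 is such a scheme for $n\ge20$.

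**Theorem 3.** *Let $P_\theta=N(\theta,1)$ and $\mathcal P=[0,1]$. There is an absolute constant $c_*>0$ such that every general splicing scheme has*
$$
\sup_{\theta_0\in[1/4,3/4]}\Delta(\theta_0)\ge c_*\min(1,\ n^{1/2}/m).
$$

For fixed $\rho$, Theorem 2 thus has the correct order in both $n$ and $m$. Minibatches of size $n^\nu$ can validate all methods if and only if $\nu>1/2$.

### 3.3. Comparison between Algorithm 1 and Algorithm 2

Could the same guarantee be obtained by a more careful calibration of $S(x)$? Call a procedure *unspliced with budget $M$* if it has access only to:

- a raw minibatch of $2m$ observations;
- the value $S(x)$ for an independent sample $x$ of size $n$;
- the values of $S$ at no more than $M$ data sets of its own making, chosen sequentially.

It may know the model exactly and use unlimited computation, but it knows $S$ only through these values. Algorithm 1, the parametric bootstrap and simulated test inversion are all of this form when they are based on $S$ and a pilot minibatch.

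**Theorem 4.** *Let $P_\theta=N(\theta,I_p)$. Suppose that an unspliced procedure returns an interval for the first coordinate of $\theta_0$ with coverage at least $0.9$, for every $\theta_0\in[1/4,3/4]^p$ and every measurable $\mathbb R^p$-valued summary $S$. Suppose also that*
$$
M\le\frac1{10}\left(\frac{n}{4000\,p\,m}\right)^{p/2}.
$$
*Then, when $S$ is the sample mean and $\theta_0=(1/2,\ldots,1/2)$, the interval has length at least $m^{-1/2}/20$ with probability at least $1/2$.*

For example, let $m=\lfloor n^{2/3}\rfloor$. A valid unspliced procedure needs at least of order $n^{p/6}$ evaluations to improve on the length $n^{-1/3}$ available from the minibatch alone.

Now run Algorithms 2 and 3 with fixed $\rho$, $\varepsilon=\infty$, $\hat\theta=S$ and $N=39$, and report the range of the first coordinates of the draws. This evaluates $S$ forty times. Its coverage is at least $0.95-O(n^{-1/6})$ for every $S$, and its length is $O_p(n^{-1/2})$ when $S$ is the sample mean.

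## 4. Examples

We verify the conditions for the two models studied by Thornton et al. (2017). In each case $\mathcal P$ is a compact box, rescaled to the unit cube.

### 4.1. Cauchy data

Let $\theta$ consist of the location and log scale of a Cauchy distribution. The first two derivatives of the log density are bounded, the model is identifiable, and its information is nonsingular. Theorem 2 therefore applies to every summary.

This includes the sample mean, which obeys no central limit theorem and for which Corollary 1 of Thornton et al. (2017) requires a flat $r_n$. It also includes summaries that are not equivariant.

### 4.2. Ricker model

Let each observation be a series $(y_1,\ldots,y_T)$ of fixed length $T\ge2$, where
$$
y_t\sim\mathrm{Poisson}(\phi N_t),\qquad N_t=rN_{t-1}\exp(-N_{t-1}+e_t),\qquad e_t\sim N(0,\sigma^2),
$$
and $N_0>0$ is known. Put $\theta=(\log r,\log\sigma,\log\phi)$ and $Y=(\log N_t,y_t)_{t\le T}$. The first two derivatives of $\log f_\theta(Y)$ are polynomials in the $e_t$, $N_t$ and $y_t$ with bounded coefficients. Since $N_t\le r\exp(e_t-1)$, all their moments are bounded on $\mathcal P$. Condition 1 therefore holds, although the observed likelihood is intractable.

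For Condition 2, put $W=\phi N_1$. The identities
$$
E(y_1)=\phi rN_0e^{-N_0+\sigma^2/2},\qquad E\{y_1(y_1-1)\}=\{E(y_1)\}^2e^{\sigma^2}
$$
determine $(\phi r,\sigma)$ smoothly, and hence determine the law of $W$. With that law held fixed,
$$
\frac{E(y_1y_2)}{E(y_2)}=\frac{E(W^2e^{-W/\phi})}{E(We^{-W/\phi})}
$$
has a positive derivative in $\phi$, equal to $\phi^{-2}$ times the variance of a tilted version of $W$. These four moments thus identify $\theta$ and have a Jacobian of full rank. A null direction of the information would annihilate that Jacobian, so the information is nonsingular. Lemma 3 and Theorem 2 apply to $n$ independent series.

## 5. Discussion

In smooth models with replicated data, the gap between calibration under a prior and coverage at the true value can be closed by one operation on the data, carried out before the method is run. The summary, the tolerance and the training of the estimator then affect the width of the interval but not its validity.

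The construction also addresses whether a data-dependent prior uses the data twice. It does no harm provided that the pilot's error is transferred to the parameter, as in (1), and is hidden from the method.

The results have limits. The output is randomized, and its coverage is an average over that randomization. The model must be correctly specified and the true value must be interior. The estimator $\hat\theta$ may be trained in advance, but the calibration draws depend on the minibatch. The constant in Theorem 2 depends on the dimension and has not been optimized, and we report no numerical study. Theorem 3 concerns splicing schemes and the worst case over methods, so a particular method may do better. Finally, data that cannot be cut into nearly independent pieces, such as a single genealogy, would need a different way of shifting the parameter.

## Appendix

### Lemma 1

*Proof.* By (1), $(1-\rho)\{L(\theta)-\theta_0\}=\theta-\theta^*$. Hence $(1-\rho)(\Gamma-\theta_0)=\mathcal C(x^*)-\theta^*$. This object and $\mathcal C(x')-\theta'$ are obtained by applying the same Markov kernel to the two triples in (2), which proves the bounds.

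Given a measurable set $H$ of triples, take $\mathcal C(x)=\{\theta:(F,\theta,x)\in H\}$. The two coverage probabilities are then the probabilities of $H$ under the two laws in (2). Taking the supremum over $H$ gives the equality. ∎

### Lemma 2

*Proof.* It suffices to prove the bound for the laws of $Y$. Put $d=\|\xi-\theta\|$ and $s=\{\rho(1-\rho)\}^{1/2}\le1/2$. For $t\in[0,1]$, let $l_t=\log f_{\theta+t(\xi-\theta)}$, $a_t=e^{l_t/2}$ and $w_t=e^{l_t/4}$. Then $a_t''=(l_t''/2+l_t'^2/4)a_t$ and $w_t'=l_t'w_t/4$, so Condition 1 gives
$$
\|a_t''\|_{L^2}\le3\kappa d^2/4,\qquad\|w_t'\|_{L^4}\le\kappa^{1/2}d/4 .
$$
Let $\bar a=(1-\rho)a_0+\rho a_1$. The integral form of the linear interpolation error and Minkowski's inequality give
$$
\|a_\rho-\bar a\|_{L^2}\le3s^2\kappa d^2/8,\qquad \|w_1-w_0\|_{L^4}^2\le\kappa d^2/16 .
$$

The square root of the mixture density is $h=\{(1-\rho)a_0^2+\rho a_1^2\}^{1/2}$. We have
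$$
h^2-\bar a^2=s^2(a_1-a_0)^2\le2s^2(w_1-w_0)^2(a_0+a_1),
$$
and $a_0+a_1\le h/s$ by the Cauchy–Schwarz inequality. Therefore
$$
0\le h-\bar a\le(h^2-\bar a^2)/h\le2s(w_1-w_0)^2,
$$
and so $\|h-\bar a\|_{L^2}\le s\kappa d^2/8$. Altogether,
$$
\|h-a_\rho\|_{L^2}\le(3s^2+s)\kappa d^2/8\le\rho^{1/2}\kappa d^2/2. \qquad∎
$$

### Theorem 1

*Proof.* Extend the observed sample to an infinite independent sequence, and let $x^\dagger$ be the spliced sample formed from that sequence. It can differ from $x^*$ only if fewer than $2m\le\rho n/2$ positions are selected for simulation. By Chernoff's bound, this has probability at most $e^{-\rho n/8}$.

The observations $x_{2m+1},x_{2m+2},\ldots$ are independent of $(F,\tilde\theta)$. Given $(F,\tilde\theta)$, the entries of $x^\dagger$ are therefore independent with law $(1-\rho)P_{\theta_0}+\rho P_\xi$. If $\xi\in\mathcal P$, Lemma 2 shows that their joint law is within $\kappa(\rho n)^{1/2}\|\xi-\theta_0\|^2/2$ of $P_{\theta^*}^n$ in total variation.

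Since $\rho(\xi-\theta_0)=(c-\theta_0)-(1-\rho)(\tilde\theta-\theta_0)$,
$$
E\|\xi-\theta_0\|^2\le2\delta^2/\rho^2,\qquad\mathrm{pr}(\xi\notin\mathcal P)\le2\delta^2/(\rho b)^2 .
$$
Replacing $x^\dagger$ by a draw from $P_{\theta^*}^n$ thus changes the law of the triple by at most $\kappa\rho^{-3/2}n^{1/2}\delta^2+2\delta^2/(\rho b)^2$.

After this replacement, both triples in (2) generate their data from their parameter by the same kernel. Their distance is then the distance between the laws of $(F,\theta^*)$ and $(F,\theta')$. By (1) and the definition of $\pi_n$, this equals $\gamma$. ∎

### Corollaries 1 and 2

*Proof of Corollary 1.* Apply Algorithm 1 to $x'$. By Bayes' formula, the law of $(\theta',x')$ given $(F,s)$ is proportional to
$$
K[\{s-S(x)\}/\varepsilon]\,P_\theta^n(dx)\,\pi_n(d\theta),
$$
where the first factor and the conditioning on $s$ are omitted if $\varepsilon=\infty$. This is also the law of each accepted pair. Given $(F,s,\hat\theta)$, the residuals
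$$
R_0=\theta'-\hat\theta(x'),\qquad R_i=\theta_i-\hat\theta(x^{(i)})\quad(i=1,\ldots,N)
$$
are therefore independent and identically distributed. The $i$th output minus $\theta'$ equals $R_i-R_0$. The rank of $v^T\theta'$ is thus the rank of $v^TR_0$, which is uniform. Lemma 1 completes the proof. ∎

*Proof of Corollary 2.* Convexity of total variation gives $\gamma\le\delta_0/\tau=w^{1/3}$. Also $\delta^2\le2\delta_0^2+p\tau^2\le3p\tau^2$, so that $\delta^2\le\kappa n^{1/2}\delta^2\le3w^{1/3}$. Substitute these bounds in Theorem 1. ∎

### Additional facts for the remaining proofs

For unit vectors $u$ and $v$, Condition 1 gives $\int|v^TDf_\theta|\le\kappa^{1/2}$ and $\int|v^TD^2f_\theta\,v|\le2\kappa$. By polarization, $\int|u^TD^2f_\theta\,v|\le2\kappa$. Integrating along segments and using Fubini's theorem gives the following.

(A) If $\|g\|\le1$, then $\eta(\theta)=E_\theta g(X)$ is $\kappa^{1/2}$-Lipschitz on $\mathbb R^p$. On $\mathcal P$ its derivative $J(\theta)=E_\theta[g(X)\{D\log f_\theta(Y)\}^T]$ is $2\kappa$-Lipschitz.

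We also use two standard facts.

(B) Let $\bar W$ be the centred average of $k$ independent vectors in the unit ball of a Hilbert space. Then $E\|\bar W\|^2\le1/k$ and $E\|\bar W\|^4\le C/k^2$. By the bounded differences inequality (McDiarmid, 1989), $\mathrm{pr}(\|\bar W\|>k^{-1/2}+t)\le\exp(-kt^2/2)$.

(C) Let $W$ and $W'$ each be $m^{-1/2}$ times a sum of $m$ independent, identically distributed, centred and bounded vectors in $\mathbb R^p$, with covariance matrices $\Sigma$ and $\Sigma'$. If $\varphi$ has bounded second and third derivatives, then
$$
\sup_y|E\varphi(y+W)-E\varphi(y+W')|\le C(\|\Sigma-\Sigma'\|+m^{-1/2}),
$$
where $C$ depends only on $p$ and the stated bounds. This is Lindeberg's argument: exchange the summands one at a time and expand $\varphi$ to third order.

### Lemma 3

*Proof.* Suppose that $\|\eta(\theta_k)-\eta(\theta_k')\|/\|\theta_k-\theta_k'\|\to0$. Pass to a subsequence along which $\theta_k\to\theta$, $\theta_k'\to\theta'$, and the direction of $\theta_k-\theta_k'$ tends to a unit vector $v$.

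If $\theta\ne\theta'$, then $P_\theta$ and $P_{\theta'}$ agree on a generating algebra, contradicting identifiability. If $\theta=\theta'$, then (A) gives $J(\theta)v=0$. This says that $E_\theta\{1_{A_j}(X)v^TD\log f_\theta(Y)\}=0$ for every $j$. Hence the observed-data score $E_\theta\{v^TD\log f_\theta(Y)\mid X\}$ vanishes, contradicting nonsingularity. ∎

### Proof of Theorem 2

Constants $C$ depend only on $p,\kappa,\lambda$ and $b$. Since $n^{1/2}/m\ge m^{-1/2}$, we may assume that $m$ exceeds any such constant. We shall prove that
$$
\gamma\le Cm^{-1/2},\qquad\delta^2\le C/m. \tag{3}
$$
Because $\rho n\ge4m$, we have $\rho^{-2}\le\rho^{-3/2}n^{1/2}$ and $e^{-\rho n/8}\le2/m$. The result then follows from Theorem 1.

*Step 1: the search.* Put $\omega=m^{-1/3}\log m$. Step 1 of Algorithm 3 uses $O(\ell^{p+1})$ averages, including $\bar g(z_1)$. Apply (B) to each, conditionally on the earlier stages. With probability at least $1-C/m$, all are within $\omega$ of their means.

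On this event, suppose that $\theta_0$ lies in the box of stage $k$. Some centre is within $p^{1/2}2^{-k}/\ell$ of $\theta_0$, so
$$
\lambda\|q_{k+1}-\theta_0\|\le\|\eta(q_{k+1})-\eta(\theta_0)\|\le(\kappa p)^{1/2}2^{-k}/\ell+4\omega\le\lambda2^{-k-1}.
$$
The last inequality holds for large $m$ because $2^{-k}>m^{-1/4}$. By induction, the event $\mathcal E_0=\{\|c_0-\theta_0\|\le m^{-1/4}\}$ has probability at least $1-C/m$.

*Step 2: the centre.* Write $J=J(\theta_0)$. Condition 2 gives $\|Jv\|\ge\lambda\|v\|$ for all $v$. On $\mathcal E_0$, the columns of $\hat J$ have conditional bias $O(m^{-1/4})$ by (A). Their noise has fourth moment $O(1/m)$ by (B). Thus $E(\|\hat J-J\|^4;\mathcal E_0)\le C/m$, and
$$
\mathcal E_1=\mathcal E_0\cap\{\|\hat J-J\|\le\lambda/2\}
$$
has probability at least $1-C/m$.

On $\mathcal E_1$ we have $\|B\|\le2/\lambda$ and $B\hat J=I_p$. Put
$$
A=I_p-BJ=B(\hat J-J),\qquad a=\|A\|\le1,\qquad d=\|c-\theta_0\| .
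$$
Expanding $\eta(c_0)$ about $\theta_0$, and using the fact that $\Pi$ is a contraction, gives
$$
d\le am^{-1/4}+Cm^{-1/2}+C\|\bar g(z_1)-\eta(\theta_0)\|+C\|\hat\eta(c_0)-\eta(c_0)\| .
$$
Consequently
$$
E(a^4;\mathcal E_1)\le C/m,\qquad E(d^2;\mathcal E_1)\le C/m, \tag{4}
$$
and $\mathcal E=\mathcal E_1\cap\{d\le b/2\}$ has probability at least $1-C/m$.

*Step 3: expansion of the pilot.* Condition on an outcome in $\mathcal E$ of steps 1 and 2 of Algorithm 3. The conditional laws below depend on this outcome only through $F$. Let $\theta$ be either $\theta_0$ or $c$, and let $z\sim P_\theta^m$. For every $t\in\mathbb R^p$,
$$
\big\|t-\theta-B\{\eta(t)-\eta(\theta)\}-A(t-\theta)\big\|\le C(\|t-\theta\|+d)\|t-\theta\|. \tag{5}
$$
Indeed, the left side equals $\|B\{\eta(t)-\eta(\theta)-J(t-\theta)\}\|$. For $t\in\mathcal P$, the bound follows from (A). For $t\notin\mathcal P$, the left side is at most $C\|t-\theta\|$, and $\|t-\theta\|\ge b/2$.

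Define
$$
U=B\{\bar g(z)-\eta(\theta)\},\quad V_1=B\{\hat\eta(c)-\eta(c)\},\quad V_2=B\{\hat\eta(t_1)-\eta(t_1)\},
$$
using the simulations that enter $t_1$ and $t_2$. Each has second moment at most $C/m$. Since $\eta$ is Lipschitz,
$$
E\|t_1-\theta\|^2+E\|t_2-\theta\|^2\le C(d^2+1/m). \tag{6}
$$
Applying (5) at $t=c$ and at $t=t_1$ gives
$$
t_1-\theta=A(c-\theta)+U-V_1+R_1,\qquad t_2-\theta=A(t_1-\theta)+U-V_2+R_2,
$$
where $E\|R_1\|+E\|R_2\|\le C(d^2+1/m)$. Hence
$$
t_2-\theta=(I_p+A)U-AV_1-V_2+R,\qquad E\|R\|\le C(a^2d+d^2+1/m). \tag{7}
$$

*Step 4: comparison of the two laws.* For a Borel set $H$, put $\varphi(y)=\mathrm{pr}(y+Z\in H)$. Its first three derivatives are bounded by a constant depending only on $p$. By (7), the probability $\mathrm{pr}\{m^{1/2}(t_2-\theta)+Z\in H\}$ differs from
$$
E\varphi\big[m^{1/2}\{(I_p+A)U-AV_1-V_2\}\big] \tag{8}
$$
by at most $Cm^{1/2}(a^2d+d^2+1/m)$.

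By (A), the covariance of $Bg(X)$ under $P_t$ is Lipschitz in $t$. Conditionally on $(z,V_1)$, use (C) to replace $V_2$ in (8) by an independent copy of $V_1$. This changes (8) by at most $C(E\|t_1-c\|+m^{-1/2})$, which is at most $C(d+m^{-1/2})$ by (6).

The three terms in (8) are now independent. Use (C) again to replace $U$ by another independent copy of $V_1$, at a cost of at most $C(d+m^{-1/2})$. The resulting expression is the same for $\theta=\theta_0$ and $\theta=c$.

By (6) and Markov's inequality, the projection in $T(z)$ is active with probability at most $C(d+m^{-1/2})$. Since $d\le m^{1/2}d^2+m^{-1/2}$, we conclude that, on $\mathcal E$,
$$
d_{\rm TV}\{\mathrm{law}(\theta_0-\tilde\theta\mid F),G\}\le C\{m^{1/2}(a^2d+d^2)+m^{-1/2}\}.
$$

By (4) and the Cauchy–Schwarz inequality, $E(a^2d+d^2;\mathcal E)\le C/m$. Together with $\mathrm{pr}(\mathcal E^c)\le C/m$, this gives the first bound in (3). The second follows from (4) and (6) on $\mathcal E$, and from $c,\tilde\theta\in\mathcal P$ on its complement. ∎

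### Proof of Theorem 3

Dropping $F$ and projecting $\theta^*$ and $\theta'$ onto $\mathcal P$ cannot increase $\Delta$, so we do both. Put $d=m^{-1/2}/4$, and consider the two true values $a_0=1/2$ and $a_1=1/2+d$.

Let $F^+$ consist of the observations read and the randomization used for the scheme's choices. Its laws under $a_0$ and $a_1$ are within $(2m)^{1/2}d/(2\pi)^{1/2}<0.2$ in total variation. The intervals $H_j=(a_j-d/2,a_j+d/2)$ are disjoint, so
$$
\mathrm{pr}_{a_0}(\theta'\in H_0)+\mathrm{pr}_{a_1}(\theta'\in H_1)\le1.2 .
$$
Choose $j$ with $\mathrm{pr}_{a_j}(\theta'\in H_j)\le0.6$, and work under $a_j$. We may assume $\Delta(a_j)\le0.1$. Then, with probability at least $0.2$, both $\theta^*\notin H_j$ and $|I|\ge n/4$.

Given $F^+$, the statistic $\sum_i(x_i^*-\theta^*)^2$ is noncentral $\chi_n^2$. On the event just described, its noncentrality is at least
$$
|I|(a_j-\theta^*)^2\ge\Lambda=n/(256m).
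$$
The statistic $\sum_i(x_i'-\theta')^2$ is central $\chi^2_n$. Upper tail probabilities increase with the noncentrality, so
$$
\Delta(a_j)\ge0.2\,\big[\mathrm{pr}\{\chi_n^2(\Lambda)>n\}-\mathrm{pr}(\chi_n^2>n)\big]. \tag{9}
$$

The law $\chi_n^2(\Lambda)$ is that of $\chi^2_{n+2Q}$, where $Q$ is Poisson with mean $\mu=\Lambda/2$. For $n\le k\le n+2n^{1/2}$, Stirling's formula gives
$$
\mathrm{pr}(\chi_{k+2}^2>n)-\mathrm{pr}(\chi_k^2>n)=\frac{e^{-n/2}(n/2)^{k/2}}{\Gamma(k/2+1)}\ge c_1n^{-1/2},
$$
where $\Gamma(\cdot)$ is the gamma function and $c_1>0$ is absolute. With $s=n^{1/2}$, the bracket in (9) is therefore at least $c_1E\min(Q/s,1)$. Finally,
$$
E\min(Q/s,1)\ge1-Ee^{-Q/s}\ge1-e^{-\mu/(2s)}\ge\tfrac14\min(1,\mu/s),
$$
and $\mu/s=n^{1/2}/(512m)$. ∎

### Proof of Theorem 4

We hide a change of the summary in a region that the procedure is unlikely to visit. Arguments of this type go back to Bahadur & Savage (1956); Zhao (2026) uses one for a change of the simulator.

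Let $\theta_0=(1/2,\ldots,1/2)$, $r=m^{-1/2}/20$ and $R=(10p/n)^{1/2}$. Let $H$ be the ball of radius $r$ about $\theta_0+2ru_1$, so that $H\subset[1/4,3/4]^p$. Write $S_0(x)=\bar x$ for the sample mean. For $a\in H$, define
$$
S_a(x)=\bar x+(\theta_0-a)\,1(\|\bar x-a\|\le R).
$$

Run the procedure with true value $\theta_0$ and summary $S_0$. Say that it *hits* $a$ if one of the data sets it submits has its mean within $R$ of $a$. In every run, the points hit occupy a fraction at most $M(R/r)^p\le0.1$ of the volume of $H$. By Fubini's theorem, some fixed $a\in H$ is hit with probability at most $0.1$.

Couple this run with a run having true value $a$ and summary $S_a$, using the same internal randomization.

- The minibatches can be made equal except with probability $3r(2m)^{1/2}/(2\pi)^{1/2}<0.1$.
- Write the means of the main samples as $\theta_0+n^{-1/2}Z$ and $a+n^{-1/2}Z$. The observed summaries agree unless $\|Z\|^2>10p$, which has probability at most $0.1$.
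- If these inputs agree and the first run does not hit $a$, then by induction the two runs submit the same data sets and receive the same answers.

The two intervals therefore coincide with probability at least $0.7$. The second contains the first coordinate of $a$ with probability at least $0.9$, so the first does with probability at least $0.6$. The first interval also contains $1/2$ with probability at least $0.9$. With probability at least $1/2$ it contains both points, which are at least $r$ apart. ∎
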